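\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\M{\mathbb M}
\def\dif{\mathrm d}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\allowdisplaybreaks

\title{\bf A sharp lag threshold for dominated monotone MF-AFBSDDEswCN and linear-quadratic games with input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean-field anticipated forward-backward stochastic delayed differential equations with common noise (MF-AFBSDDEswCN). The initial path is prescribed, and the monotonicity dominates the increments of the forward drift, the diffusion and the backward drift, with constants $a,c,k$. We add two cocoercive feedbacks. One has size $\eps$ and carries the state, delayed by $\theta$, into the backward equation. The other has size $\eps'$ and carries the adjoint process, advanced by $\theta$, into the forward equation. The resulting system is in general not monotone. We prove that it is uniquely solvable on every horizon if
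\[
\eps'k\theta^2\le4,\qquad \eps a\theta^2\le4,\qquad
-\frac c\pi\int_\R\log\Big(1-\frac{\eps a\theta^2}{4}\,\frac{\sin^2s}{s^2}\Big)\dif s\le a\theta .
\]
In every dimension $n\ge3$ this condition is sharp. If it fails, then on every sufficiently long horizon the class contains a linear system with infinitely many solutions and an affine system with none. Their matrices are time-dependent, and random when only the third inequality fails. Planar examples show that no positive threshold remains if the initial path is coupled to the adjoint process, or if the dependence of the drift on the state is not dominated. We also find the sharp uniqueness thresholds for two classes of constrained linear-quadratic mean-field games with a lagged price.
\end{abstract}

\noindent Keywords: Anticipated; Delayed; Domination-monotonicity conditions; Sharp constant; Input constraints.

\section{Introduction}
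Let $B^0$ and $B^1$ be independent $d$-dimensional Brownian motions, called the common and the idiosyncratic noise, and put $B=(B^0,B^1)$. The augmented filtrations of $B$ and $B^0$ are $\F=\{\mathscr F_t\}$ and $\F^0=\{\mathscr F^0_t\}$. We write $\E_t=\E[\,\cdot\,|\mathscr F_t]$ and $\E^0_t=\E[\,\cdot\,|\mathscr F^0_t]$. A lag $\theta>0$ is fixed throughout.

The adjoint process of a controlled delay equation solves an anticipated backward equation \cite{PY}. Control with delay therefore leads to coupled systems containing both $x(t-\theta)$ and $\E_t[y(t+\theta)]$. On an arbitrary horizon these are usually solved by the monotonicity method of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}; see Chen and Wu \cite{CW}, Xu \cite{Xu} and, in discrete time, Wang \cite{Wang}. Degenerate monotonicity is handled by the domination-monotonicity conditions of Yu \cite{Yu}, which Tian and Yu \cite{TY} extended to mean-field equations.

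Wu \cite{Wu} recently combined mean-field terms, common noise, delay and anticipation. He works under nonlinear domination-monotonicity conditions, for which he credits Liu, Niu, Wang and Yu. His theorem restricts the nonlocal arguments in two ways. Their Lipschitz constant $\eps$ must be sufficiently small, with no value specified. In addition, the whole coefficient, these arguments included, must satisfy the monotonicity inequality.

Without monotonicity, delayed equations are usually solved under smallness conditions. Delong and Imkeller \cite{DI} showed that some condition of this kind is needed for backward equations, and Zheng and Zong \cite{ZZ} treat uncoupled equations with a small lag. For coupled systems, the conditions in \cite{ACD,AM} force the Lipschitz constant to tend to zero as the horizon $T$ grows. Unimprovable conditions for families of deterministic boundary value problems on a fixed interval can be found in \cite{Br}.

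We ask how far the two restrictions of \cite{Wu} can be relaxed if solvability is to hold on all horizons. Stack the two blocks of that paper into one vector, set
\[
\mathfrak U(t):=\big(\E x(t),\E y(t),\E^0_tx(t),\E^0_ty(t),x(t-\theta),\E_ty(t+\theta),x(t),y(t),z(t)\big),
\]
and consider, with $x,y\in\R^n$ and $z\in\R^{n\times2d}$,
\begin{equation}\label{sys}
\begin{cases}
\dif x(t)=\big[b(t,\mathfrak U(t))-h(t,\E_ty(t+\theta))\big]\dif t+\sigma(t,\mathfrak U(t))\dif B(t),& t\in[0,T],\\
\dif y(t)=\big[f(t,\mathfrak U(t))-g(t,x(t-\theta))\big]\dif t+z(t)\dif B(t),& t\in[0,T],\\
x(0)=\Psi(y(0)),\qquad x(t)=\kappa(t),& t\in[-\theta,0),\\
y(T)=\Phi(x(T)),\qquad y(t)=\eta(t),& t\in(T,T+\theta].
\end{cases}
\end{equation}
We call this System $(\pi)$. The part $\aleph:=(f,b,\sigma)$ has arbitrary Lipschitz constants and satisfies a domination-monotonicity condition, with constants $a,c,k$ for $b,\sigma,f$. The feedbacks $g$ and $h$ are cocoercive with constants $\eps$ and $\eps'$. Examples are gradients of convex functions whose Hessians are bounded by $\eps$ and $\eps'$. Section 3 gives the precise assumptions.

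Without the lag, $g$ and $h$ would preserve monotonicity. With the lag they need not, however small they are. Take $b=-ay$, $f=\sigma=h=0$ and $g(t,x)=\eps x$. Even monotonicity in integrated form would require $\int_\theta^T\langle x(t-\theta),x(t)\rangle\dif t\ge0$ for every path, which is false for $T>\theta$.

Define the continuous increasing function
\begin{equation}\label{J}
J(\rho):=-\frac1\pi\int_\R\log\Big(1-\rho\,\frac{\sin^2s}{s^2}\Big)\dif s=\rho+\frac{\rho^2}3+\cdots,\qquad 0\le\rho\le1,
\end{equation}
for which $J(1)\approx2.55$. Our condition is
\begin{equation}\label{C}
\eps'k\theta^2\le4,\qquad \eps a\theta^2\le4,\qquad c\,J\big(\eps a\theta^2/4\big)\le a\theta .
\end{equation}
The largest delayed feedback that it allows is
\[
\eps_*=\frac4{a\theta^2}\,J^{-1}\Big(\min\Big\{\frac{a\theta}c,\,J(1)\Big\}\Big).
\]
Thus $\eps_*=4/(a\theta^2)$ for all $c\le a\theta/J(1)$, and a coupled diffusion costs nothing up to this critical strength. Beyond it the threshold decreases. For fixed $c>0$ we have $\eps_*\sim4/(c\theta)$ as $\theta\to0$.

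Our setting differs from that of \cite{Wu} in three main respects. Firstly, the nonlocal Lipschitz constants of $\aleph$ need not be small. This is to be expected from \cite{Xu}, where monotonicity is also assumed in integrated form. Secondly, monotonicity may be violated through $g$ and $h$, and we determine exactly by how much. We know of no earlier sharp result of this kind for these systems. Thirdly, \cite{Wu} allows the initial path to depend on $\E y(t+\theta)$ and does not dominate the dependence of $b,\sigma$ on $x$. We allow neither, so neither theorem contains the other. Section 5.3 shows that both exclusions are necessary for a threshold that is independent of $T$.

\medskip\noindent\textbf{Linear-quadratic game with input constraints (Problem (LQG-IC)).}
A representative agent chooses square integrable progressive controls $u(t)\in\mathbb U(t)$ and $v(t)\in\mathbb V(t)$ for the state
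\[
\dif x(t)=u(t)\dif t+[v(t)+\iota(t)]\dif B(t),\qquad x(t)=x_0\quad(t\le0).
\]
Given a price process $p$, the agent minimizes
\begin{equation}\label{cost}
\E\int_0^T\Big(\frac{|u(t)|^2}{2a}+\frac{|v(t)|^2}{2c}+\langle p(t),x(t)\rangle\Big)\dif t .
\end{equation}
The pair $(u,v)$ is an \emph{equilibrium} if it is optimal for the price $p(t)=G(t)\E^0_t[x(t-\theta)]$ that it generates. Here $0\le G(t)\le\eps I$.

\medskip
The contributions of this paper are the following.
\begin{itemize}
\item Under Assumption 1 and \eqref{C}, equality included, System $(\pi)$ has a unique solution for every $T$ and $n$ (Theorem \ref{wp}).
\item If \eqref{C} fails and $n\ge3$, then existence and uniqueness both fail within the class of Assumption 1, for every large $T$ (Theorem \ref{sharp}).
\item With a coupled initial path, or with an undominated drift, uniqueness can fail on long horizons for every $\eps>0$, already for $n=2$ (Examples \ref{hist} and \ref{drift}).
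\item Under Assumption 2, the last two inequalities of \eqref{C} give a unique equilibrium of Problem (LQG-IC) on all horizons, and they are sharp for $n\ge3$. If $G=\eps I$ and the diffusion is uncontrolled, the condition becomes $\eps a\theta^2\le K_*\approx7.79$, which is sharp for $n\ge2$ (Theorem \ref{game}).
\end{itemize}
We do not determine the best constants for a fixed horizon, nor those for System $(\pi)$ with $n\le2$.

Several ingredients are classical. Existence is obtained by the method of continuity \cite{HP,PW,Yu}. The function $J$ is an entropy integral of the type used in $H_\infty$ control \cite{MG}, and we derive it by the cyclic shift argument of fluctuation theory \cite{Sp}. The constant $K_*$ comes from a frequency inequality as in the circle criterion \cite{Za}. The principle that an energy inequality can be necessary when coefficients vary in time is known in robust stability \cite{MT}. The construction in Section 5 establishes such a necessity for a two-point problem with adapted coefficients and pointwise constraints.

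\section{Notations}
For vectors and matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. The notation $0\le A\le aI$ means that $A$ is symmetric with spectrum in $[0,a]$. Conditional expectations of processes are taken in progressive versions. We use three spaces.
\begin{itemize}
\item[1)] $L^2_\F$ consists of the square integrable progressive processes on $[0,T]$, with $(u,v):=\E\int_0^T\langle u,v\rangle\dif t$ and $\|u\|^2:=(u,u)$.
\item[2)] $\M$ consists of the triples $W=(x,y,z)$ with $x,y$ continuous and adapted, $z\in L^2_\F$, and
\[
\|W\|_\M^2:=\E\sup_{[0,T]}|x|^2+\E\sup_{[0,T]}|y|^2+\|z\|^2<\infty .
\]
The components $x$ and $y$ are always extended by $\kappa$ and $\eta$. Solutions are sought in $\M$.
\item[3)] $\mathbb H$ is the Hilbert space of data $\Gamma=(\xi,\zeta,\psi,\beta,\varphi)$. Here $\xi\in\R^n$, $\zeta\in L^2(\mathscr F_T;\R^n)$, and $\psi,\beta,\varphi\in L^2_\F$ take values in $\R^n,\R^{n\times2d},\R^n$.
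\end{itemize}
The increment of an It\^o process over one lag is denoted by
\[
R(u,v)(t):=\int_{(t-\theta)^+}^tu(s)\dif s+\int_{(t-\theta)^+}^tv(s)\dif B(s).
\]
For $\mu\in L^2(\R_+)$ let $S\mu(t):=\int_{(t-\theta)^+}^t\mu(s)\dif s$, and let $\one_\theta$ be the indicator of $[0,\theta]$. Define $\mathcal D:L^2(\R_+)\times\R\to L^2(\R_+)$ by
\begin{equation}\label{D}
\mathcal D(p,r):=\tfrac12\sqrt\eps\,\big(\sqrt a\,Sp+\sqrt c\,r\one_\theta\big).
\end{equation}
Lemma \ref{norm} in the Appendix shows that the last two inequalities of \eqref{C} are equivalent to $\|\mathcal D\|\le1$.

If the denominator of a term such as $\|v\|^2/c$ is zero, the numerator is required to vanish and the term is read as $0$.

\section{Assumptions}
The feedbacks may contain mean-field terms. For $X\in L^2(\mathscr F_t;\R^n)$, the symbol $g(t,X)$ abbreviates $g(t,\omega,X,\E^0_tX,\E X)$, and likewise for $h$. A hat denotes the difference between the values of a quantity at two arguments.

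\medskip\noindent\textbf{Assumption 1.} Let $a,k,L>0$ and $c,\eps,\eps'\ge0$.
\begin{itemize}
\item[(i)] The maps $b,\sigma,f,g,h$ are progressive, $\Phi$ is $\mathscr F_T$-measurable and $\Psi$ is deterministic. All are $L$-Lipschitz in their Euclidean arguments and square integrable at the origin. The paths $\kappa,\eta$ are deterministic and square integrable.
\item[(ii)] (Domination-monotonicity.) For any two elements of $\M$,
\begin{equation}\label{DM}
(\hat f,\hat x)+(\hat b,\hat y)+(\hat\sigma,\hat z)\le-\frac{\|\hat b\|^2}a-\frac{\|\hat\sigma\|^2}c-\frac{\|\hat f\|^2}k .
\end{equation}
For any two points of $\R^n$, we have $\langle\hat\Phi,\hat x\rangle\ge0$ and $\langle\hat\Psi,\hat y\rangle\le-L^{-1}|\hat\Psi|^2$.
\item[(iii)] (Cocoercivity.) For each $t$ and any two elements of $L^2(\mathscr F_t;\R^n)$,
\[
\E|\hat g|^2\le\eps\,\E\langle\hat g,\hat X\rangle,\qquad \E|\hat h|^2\le\eps'\,\E\langle\hat h,\hat X\rangle .
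\]
\end{itemize}

Inequality \eqref{DM} holds, with suitable constants, for every Lipschitz $\aleph$ that is strongly monotone in $(x,y,z)$ in the integrated sense. It also covers the degenerate coefficients
\[
b=H\chi(H^\top y+D^\top z),\qquad \sigma=D\chi(H^\top y+D^\top z),\qquad f=-\nabla V(x).
\]
Here $H,D$ are bounded, $V$ is convex with Lipschitz gradient, and $\chi$ is a nonlinear adjoint function as in \cite{Wu}, so that $\langle\chi(w)-\chi(\bar w),w-\bar w\rangle\le-L_3|\chi(w)-\chi(\bar w)|^2$. One may take $a=2\|H\|_\infty^2/L_3$, $c=2\|D\|_\infty^2/L_3$ and, by the Baillon--Haddad theorem \cite{BH}, $k=\operatorname{Lip}(\nabla V)$.

For Problem (LQG-IC) we use the following assumption.

\medskip\noindent\textbf{Assumption 2.} We have $a,c,\eps>0$, $x_0\in\R^n$ and $\iota\in L^2_\F$. The process $G$ is $\F^0$-progressive and $0\le G\le\eps I$. The random sets $\mathbb U(t)\subset\R^n$ and $\mathbb V(t)\subset\R^{n\times2d}$ are nonempty, closed and convex. The Euclidean projections $\Pi_{\mathbb U(t)}$ and $\Pi_{\mathbb V(t)}$ are progressive and square integrable at the origin.

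\section{Well-posedness up to the threshold}
For $\alpha\in[0,1]$ and $\Gamma\in\mathbb H$ we define System $(\pi_\alpha)$ with data $\Gamma$ as follows. Multiply $b,\sigma,f,g,h,\Psi,\Phi$ in \eqref{sys} by $\alpha$. Then add $\xi$ to the initial value, $\zeta$ to the terminal value, $\psi$ to the forward drift, $\beta$ to the diffusion and $\varphi$ to the backward drift.

By martingale representation, System $(\pi_0)$ has a unique solution $W_\Gamma$. For $W\in\M$ put
\[
\mathcal C(W):=\big(\Psi(y(0)),\Phi(x(T)),b-h,\sigma,f-g\big)\in\mathbb H,
\]
with the coefficients evaluated along $W$. The map $\mathcal C$ is Lipschitz, and $W$ solves $(\pi_\alpha)$ with data $\Gamma$ if and only if
\begin{equation}\label{fix}
W=W_{\Gamma+\alpha\mathcal C(W)} .
\end{equation}
In this section, constants $C$ depend only on $T,\theta$ and the constants in Assumption 1.

\subsection{Prior estimates}
\begin{lem}\label{inc}
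Assume \eqref{C}. For each $T$ there is $\lambda\in(0,1)$ such that, for $u,v\in L^2_\F$,
\[
\frac\eps4\|R(u,v)\|^2\le\lambda^2\Big(\frac{\|u\|^2}a+\frac{\|v\|^2}c\Big),\qquad
\frac{\eps'k}4\|R(u,0)\|^2\le\lambda^2\|u\|^2 .
\]
\end{lem}
\begin{proof}
The second inequality is the first with $(\eps,a,c)$ replaced by $(\eps',k,0)$. For the first we may take $n=1$. By Lemmas \ref{norm} and \ref{strict} there is $\lambda<1$ with
\begin{equation}\label{det}
\frac\eps4\int_0^T|S\mu+\nu\one_\theta|^2\dif t\le\lambda^2\Big(\frac1a\int_0^\infty\mu^2\dif t+\frac{\nu^2}c\Big),\qquad \mu\in L^2(\R_+),\ \nu\in\R .
\end{equation}
Extend $u$ by zero after $T$. Martingale representation gives
\[
u(t)=\E u(t)+\sum_{j=1}^{2d}\int_0^t\mu_{j,s}(t-s)\dif B_j(s),
\]
where $\mu_{j,s}(\cdot)$ is $\mathscr F_s$-measurable and jointly measurable in all variables. Moreover,
\[
\|u\|^2=\int_0^T|\E u|^2\dif t+\sum_j\E\int_0^T\!\!\int_0^\infty\mu_{j,s}(t)^2\dif t\,\dif s .
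\]
By the stochastic Fubini theorem,
\[
R(u,v)(t)=S(\E u)(t)+\sum_j\int_0^t\big[S\mu_{j,s}+v_j(s)\one_\theta\big](t-s)\dif B_j(s).
\]
Take norms using the It\^o isometry. Then apply \eqref{det} to $(\E u,0)$ and, for each $j,s,\omega$, to $(\mu_{j,s},v_j(s))$.
\end{proof}

\begin{lem}\label{apriori}
Suppose that Assumption 1 and \eqref{C} hold. If $W,\bar W\in\M$ solve $(\pi_\alpha)$ with data $\Gamma,\bar\Gamma$, then $\|\hat W\|_\M\le C\|\hat\Gamma\|_{\mathbb H}$, with $C$ independent of $\alpha$.
\end{lem}
\begin{proof}
Since $\alpha^2\le\alpha$, multiplication by $\alpha$ preserves Assumption 1 with the same constants. So let $\alpha=1$, and put $\Xi:=\|\hat\Gamma\|_{\mathbb H}\|\hat W\|_\M$. It\^o's formula for $\langle\hat x,\hat y\rangle$ and Assumption 1(ii) give
\begin{equation}\label{ito}
\frac{|\hat\Psi|^2}L+\frac{\|\hat b\|^2}a+\frac{\|\hat\sigma\|^2}c+\frac{\|\hat f\|^2}k+(\hat g,\hat x)+(\hat h,\hat y)\le C\,\Xi .
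\end{equation}
Because $\kappa$ and $\eta$ are prescribed, $\hat g(t)=0$ for $t<\theta$ and $\hat h(t)=0$ for $t>T-\theta$. At the remaining times we use
\begin{align*}
\hat x(t)&=\hat x(t-\theta)+R(\hat b-\hat h+\hat\psi,\hat\sigma+\hat\beta)(t),&&t\ge\theta,\\
\hat y(t)&=\E_t\hat y(t+\theta)+\E_t\int_t^{t+\theta}(\hat g-\hat f-\hat\varphi)\dif s,&&t\le T-\theta .
\end{align*}
Assumption 1(iii), Fubini's theorem and the bound $\|\hat g\|+\|\hat h\|\le C\|\hat W\|_\M$ yield
\begin{align*}
(\hat g,\hat x)&\ge\|\hat g\|^2/\eps+\big(\hat g,R(\hat b,\hat\sigma)\big)-\big(\hat g,R(\hat h,0)\big)-C\,\Xi,\\
(\hat h,\hat y)&\ge\|\hat h\|^2/\eps'-\big(\hat f,R(\hat h,0)\big)+\big(\hat g,R(\hat h,0)\big)-C\,\Xi .
\end{align*}
The terms that contain both $\hat g$ and $\hat h$ cancel in the sum. This is why \eqref{C} has no joint restriction on $\eps$ and $\eps'$. Set
\[
N_1:=\frac{\|\hat b\|^2}a+\frac{\|\hat\sigma\|^2}c+\frac{\|\hat g\|^2}\eps,\qquad
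N_2:=\frac{\|\hat f\|^2}k+\frac{\|\hat h\|^2}{\eps'} .
\]
Lemma \ref{inc} and the inequality $2rs\le r^2+s^2$ give
\[
|(\hat g,R(\hat b,\hat\sigma))|\le\lambda N_1,\qquad |(\hat f,R(\hat h,0))|\le\lambda N_2 .
\]
Hence \eqref{ito} implies
\[
L^{-1}|\hat\Psi|^2+(1-\lambda)(N_1+N_2)\le C\,\Xi .
\]
This controls the initial value, drift and diffusion of $\hat x$. By Doob's inequality, $\E\sup|\hat x|^2\le C(\Xi+\|\hat\Gamma\|_{\mathbb H}^2)$. As $\Phi$ is Lipschitz, $\E|\hat y(T)|^2$ obeys the same bound, and so does the squared norm of the drift $\hat f-\hat g+\hat\varphi$. Doob's inequality and the It\^o isometry now give
\[
\|\hat W\|_\M^2\le C\big(\|\hat\Gamma\|_{\mathbb H}\|\hat W\|_\M+\|\hat\Gamma\|_{\mathbb H}^2\big),
\]
and the assertion follows.
\end{proof}

\subsection{Method of continuity}
\begin{lem}\label{cont}
Suppose that Assumption 1 and \eqref{C} hold. There is $\delta_0>0$ with the following property. If $(\pi_{\alpha_0})$ is uniquely solvable for all data, then so is $(\pi_{\alpha_0+\delta})$ for $0\le\delta\le\min\{\delta_0,1-\alpha_0\}$.
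\end{lem}
\begin{proof}
Map $W\in\M$ to the solution of $(\pi_{\alpha_0})$ with data $\Gamma+\delta\mathcal C(W)$. By Lemma \ref{apriori}, this map is $C\delta$-Lipschitz with $C$ independent of $\alpha_0$. By \eqref{fix}, its fixed points are exactly the solutions of $(\pi_{\alpha_0+\delta})$ with data $\Gamma$. Take $\delta_0=1/(2C)$.
\end{proof}

\begin{thm}\label{wp}
Suppose that Assumption 1 and \eqref{C} hold. Then System $(\pi)$ has a unique solution in $\M$, whatever the horizon $T$, the dimension $n$ and the Lipschitz constant $L$.
\end{thm}
\begin{proof}
Start from $\alpha=0$, apply Lemma \ref{cont} finitely many times, and take $\Gamma=0$.
\end{proof}

\begin{rem}
If $g$ does not depend on $\omega$, the third inequality of \eqref{C} can be omitted. In this case $\hat g(t)$ is $\mathscr F_{t-\theta}$-measurable for $t\ge\theta$, so $(\hat g,R(0,\hat\sigma))=0$. Lemma \ref{inc} is then needed only with $c=0$. The first two inequalities remain sharp, because the corresponding matrices in Theorem \ref{sharp} are deterministic.
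\end{rem}

\section{Sharpness of the threshold}
When \eqref{C} fails, the quadratic form in the proof of Lemma \ref{apriori} takes negative values. This is only a statement about an expected time integral, whereas a counterexample must satisfy the matrix bounds at almost every $(t,\omega)$. We first construct a scalar process with a surplus on average. Two further coordinates then redistribute this surplus over time and over $\omega$.

\subsection{A scalar process with positive surplus}
\begin{lem}\label{mat}
Let $\lambda>0$, and let $w,p\in\R^n$ satisfy $|w|^2\le\lambda\langle w,p\rangle$. Put $A=ww^\top/\langle w,p\rangle$ if $w\ne0$, and $A=0$ otherwise. Then $Ap=w$ and $0\le A\le\lambda I$.
\end{lem}
\begin{proof}
For $w\ne0$, the only nonzero eigenvalue of $A$ is $|w|^2/\langle w,p\rangle$.
\end{proof}

\begin{lem}\label{pulse}
Suppose that $\|\mathcal D\|>1$. There are $T_1>0$ and bounded scalar processes $X,Y,Z,U,Q$, progressive for the filtration of $B^0_1$, with the following properties. They vanish outside $[0,T_1]$, the processes $X,Y$ are continuous on $\R$,
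\[
\dif X=U\dif t-cZ\dif B^0_1,\qquad \dif Y=-Q\dif t+Z\dif B^0_1,
\]
and
\begin{equation}\label{surplus}
\Delta:=\E\int_0^{T_1}\Big(-U(t)Y(t)-\frac{U(t)^2}a+Q(t)X(t-\theta)-\frac{Q(t)^2}\eps\Big)\dif t>0 .
\end{equation}
If $\eps a\theta^2>4$, they can be chosen deterministic, with $Z=0$.
\end{lem}
\begin{proof}
In this proof, norms and inner products of functions are those of $L^2(\R_+)$. Choose $(p,r)$ with $\|\mathcal D(p,r)\|^2>\|p\|^2+r^2$. If $\eps a\theta^2>4$, take $r=0$, which is possible because $\|S\|=\theta$, and put $\nu=0$. Otherwise $c>0$, and we put $\nu=-r/\sqrt c$. With $\mu=\sqrt a\,p$ and $\gamma=-\sqrt\eps\,\mathcal D(p,r)$, the number
\[
e:=\frac{\|\mu\|^2}a+c\nu^2+\frac{\|\gamma\|^2}\eps+\langle\gamma,S\mu-c\nu\one_\theta\rangle
\]
equals $\|p\|^2+r^2-\|\mathcal D(p,r)\|^2$, so $e<0$.

The functions in $C_c^\infty(0,\infty)$ with any prescribed integral are dense in $L^2(\R_+)$. Indeed, the integral can be corrected by a multiple of $j^{-1}\chi(\cdot/j)$, where $\chi$ is a bump function and $j$ is large. We may therefore assume, keeping $e<0$, that
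\[
\mu,\gamma\in C_c^\infty(0,\infty),\qquad \int\mu=c\nu,\qquad\int\gamma=\nu .
\]
Let $\mathsf x(t)=-\int_t^\infty\mu$ and $\mathsf y(t)=\int_t^\infty\gamma$ for $t\ge0$, and let both vanish for $t<0$. Then $\mathsf x-\mathsf x(\cdot-\theta)=S\mu-c\nu\one_\theta$ almost everywhere on $\R_+$. Integration by parts gives $\langle\mu,\mathsf y\rangle=c\nu^2+\langle\gamma,\mathsf x\rangle$. Therefore
\begin{equation}\label{surplus0}
-\langle\mu,\mathsf y\rangle-\frac{\|\mu\|^2}a+\langle\gamma,\mathsf x(\cdot-\theta)\rangle-\frac{\|\gamma\|^2}\eps=-e>0 .
\end{equation}
If $\nu=0$, take $(X,Y,Z,U,Q)=(\mathsf x,\mathsf y,0,\mu,\gamma)$.

If $\nu\ne0$, let $\tau=1\wedge\inf\{t:|B^0_1(t)|=1\}$ and $\tilde B=B^0_1(\cdot\wedge\tau)$. For $F\in L^2(\R_+)$ put $F^\star(t)=\int_0^{t^+}F(t-s)\dif\tilde B(s)$. If $F$ is smooth on $[0,\infty)$ with compact support, then for $t\ge0$
\[
F^\star(t)=F(0)\tilde B(t)+\int_0^tF'(t-s)\tilde B(s)\dif s,\qquad
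\dif F^\star=(F')^\star\dif t+F(0)\dif\tilde B .
\]
So $F^\star$ is bounded. Since $\tau\le1$, it also vanishes after a deterministic time. Take
\[
(X,Y,U,Q)=(\mathsf x^\star,\mathsf y^\star,\mu^\star,\gamma^\star),\qquad Z=\nu\one_{[0,\tau]} .
\]
The two equations hold because $\mathsf x(0)=-c\nu$ and $\mathsf y(0)=\nu$. The It\^o isometry gives $\E\int_0^\infty F_1^\star F_2^\star\dif t=\E[\tau]\langle F_1,F_2\rangle$, and $X(\cdot-\theta)=(\mathsf x(\cdot-\theta))^\star$. Thus \eqref{surplus0} yields $\Delta=-e\,\E[\tau]>0$.
\end{proof}

\subsection{The counterexample}
\begin{thm}\label{sharp}
Let $a,k,\theta>0$ and $c,\eps,\eps'\ge0$ violate \eqref{C}, and let $n\ge3$. There is $T_0$ such that, for every $T\ge T_0$, the systems satisfying Assumption 1 with these constants include
\begin{itemize}
\item[(1)] a homogeneous linear system with infinitely many solutions;
\item[(2)] an affine system with no solution.
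\end{itemize}
Neither contains mean-field terms. Their coefficient matrices are symmetric and $\F^0$-progressive. These matrices are deterministic if one of the first two inequalities of \eqref{C} fails.
\end{thm}
\begin{proof}
It suffices to treat $n=3$, since further coordinates can be given zero coefficients. In Steps 1--3 we assume that the second or third inequality of \eqref{C} fails, so that $\|\mathcal D\|>1$ by Lemma \ref{norm}. Let $P=\operatorname{diag}(0,0,1)$. We construct $0\le A(t)\le aI$ and $0\le G(t)\le\eps I$ such that
\begin{equation}\label{lin}
\begin{cases}
\dif x(t)=-A(t)y(t)\dif t-cPz(t)\dif B(t),& x=0\text{ on }[-\theta,0],\\
\dif y(t)=-G(t)x(t-\theta)\dif t+z(t)\dif B(t),& y=0\text{ on }[T,T+\theta]
\end{cases}
\end{equation}
has a nonzero solution. Since $A^2\le aA$, $G^2\le\eps G$ and $P^2=P$, this system satisfies Assumption 1.

\medskip\noindent\textbf{Step 1: construction.}
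Take $T_1$ from Lemma \ref{pulse}. Let $M\ge1$ be large and $T\ge2M^3+T_1+2\theta$. Put
\[
I_1=[0,M^3],\qquad I_2=[M^3+\theta,M^3+\theta+T_1],\qquad I_3=[T-M^3,T].
\]
Shift the processes of Lemma \ref{pulse} to $I_2$, using the increments of $B^0_1$ after time $M^3+\theta$. They are then independent of $\mathscr F_{M^3+\theta}$. For $\lambda>0$ define
\[
w_\lambda(s):=\frac sM-\frac{2s^2}{\lambda M^3}.
\]
If $|s|\le\lambda M^2/5$, then $|w_\lambda(s)|\le7|s|/(5M)$, and so $w_\lambda(s)^2\le2s^2/M^2$. Hence
\begin{equation}\label{pay}
s-Mw_\lambda(s)-\frac{w_\lambda(s)^2}\lambda\ge0\qquad\text{for }|s|\le\lambda M^2/5 .
\end{equation}
Define $u=(u_1,u_2,u_3)$ and $q=(q_1,q_2,q_3)$ in the following order:
\begin{gather*}
u_3=U,\qquad q_3=Q,\qquad u_2=M^{-2}\one_{I_1},\qquad q_1=M^{-2}\one_{I_3},\\
s=-UY-\frac{U^2+u_2^2}a,\qquad u_1=w_a(s),\qquad x_i(t)=\int_0^{t^+}u_i\quad(i=1,2),\\
r=QX(\cdot-\theta)+q_1x_1(\cdot-\theta)-\frac{Q^2+q_1^2}\eps,\qquad q_2=-w_\eps(r).
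\end{gather*}
Put $x_3=X$ and $y(t)=\E_t\int_t^Tq$, and let $z$ be the martingale integrand of $y$. Then $y_3=Y$, and the third coordinate of $z\dif B$ is $Z\dif B^0_1$. All these processes are $\F^0$-progressive, $(x,y,z)\in\M$, and
\begin{equation}\label{uq}
\dif x=u\dif t-cPz\dif B,\qquad\dif y=-q\dif t+z\dif B,
\end{equation}
with the boundary values of \eqref{lin}. The process $u_1$ vanishes outside $I_1\cup I_2$, and $q_2$ vanishes outside $I_2\cup I_3$. By the choice of $q_1$ and $u_2$,
\begin{equation}\label{level}
y_1(t)=M\ \text{ on }I_1\cup I_2,\qquad x_2(t-\theta)=M\ \text{ on }I_2\cup I_3 .
\end{equation}

\medskip\noindent\textbf{Step 2: the sign of $y_2$ on $I_1$.}
The constants in $O(\cdot)$ below do not depend on $M$, $T$ or $\omega$. We have $s=-M^{-4}/a$ on $I_1$, $s=O(1)$ on $I_2$, and $s=0$ elsewhere. Consequently
\[
Mx_1(T)=\int_{I_2}s\,\dif t+O(M^{-1}).
\]
On $I_2$ we have $r=O(1)$. On $I_3$ we have $x_1(t-\theta)=x_1(T)$, so there
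\[
r=M^{-2}x_1(T)-M^{-4}/\eps=O(M^{-3}).
\]
Elsewhere $r=0$. It follows that
\[
\int_0^Tr^2\dif t=O(1),\qquad\int_0^Tr\,\dif t=\int_{I_2}(s+r)\dif t+O(M^{-1}).
\]
On $I_2$, the sum $s+r$ is the integrand of \eqref{surplus}. Therefore
\[
M\,\E\int_0^Tq_2\,\dif t=-\Delta+O(M^{-1}).
\]
Fix $M$ so large that this number is negative, $|s|\le aM^2/5$ and $|r|\le\eps M^2/5$. This choice does not depend on $T$. The process $q_2$ vanishes before $I_2$ and is independent of $\mathscr F_{M^3+\theta}$. Thus
\begin{equation}\label{neg}
y_2(t)=\E\int_0^Tq_2<0\qquad(t\in I_1).
\end{equation}

\medskip\noindent\textbf{Step 3: the matrices.}
By \eqref{pay}, \eqref{level} and \eqref{neg},
\begin{align}
-\langle u,y\rangle-\frac{|u|^2}a&=\Big(s-Mw_a(s)-\frac{w_a(s)^2}a\Big)-u_2y_2\ge0,\label{uy}\\
\langle q,x(\cdot-\theta)\rangle-\frac{|q|^2}\eps&=r-Mw_\eps(r)-\frac{w_\eps(r)^2}\eps\ge0\nonumber
\end{align}
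almost everywhere. Lemma \ref{mat} gives $\F^0$-progressive matrices $0\le A\le aI$ and $0\le G\le\eps I$ with $u=-Ay$ and $q=Gx(\cdot-\theta)$. So \eqref{uq} is \eqref{lin}. The solution is nonzero because $y_1(0)=M$, and all its multiples are solutions. If $\eps a\theta^2>4$, the whole construction is deterministic and $z=0$.

\medskip\noindent\textbf{Step 4: the anticipated feedback.}
Suppose that $\eps'k\theta^2>4$. Carry out the deterministic construction with $(k,\eps',0)$ in place of $(a,\eps,c)$. Put $\tilde x(t)=y(T-t)$ and $\tilde y(t)=-x(T-t)$. Then
\[
\dot{\tilde x}(t)=-G(T-t)\tilde y(t+\theta),\qquad\dot{\tilde y}(t)=-A(T-t)\tilde x(t),
\]
with $\tilde x(0)=0$ and $\tilde y=0$ on $[T,T+\theta]$. This is System $(\pi)$ with $h(t,X)=G(T-t)X$, $f=-A(T-t)x$ and all other coefficients zero. It satisfies Assumption 1, and (1) is proved.

\medskip\noindent\textbf{Step 5: nonexistence.}
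For the system in (1), the formula $\mathcal K\Gamma:=\mathcal C(W_\Gamma)$ defines a bounded linear operator on $\mathbb H$. Suppose that $W$ solves $(\pi_\alpha)$ with data $\Gamma$. By \eqref{fix}, $\Gamma'=\Gamma+\alpha\mathcal C(W)$ satisfies
\[
W=W_{\Gamma'},\qquad (I-\alpha\mathcal K)\Gamma'=\Gamma .
\]
In particular, $I-\mathcal K$ is not injective. Let $\alpha_*\in(0,1]$ be the least $\alpha\ge0$ for which $I-\alpha\mathcal K$ is not invertible.

If $I-\alpha_*\mathcal K$ were onto, its adjoint would be bounded below. The norms $\|(I-\alpha\mathcal K)^{-1}\|=\|(I-\alpha\mathcal K^*)^{-1}\|$ would then stay bounded as $\alpha\uparrow\alpha_*$, and a Neumann series would invert $I-\alpha_*\mathcal K$. This is a contradiction, so some $\Gamma$ lies outside the range. System $(\pi_{\alpha_*})$ with these data is affine, satisfies Assumption 1 and has no solution.
\end{proof}

\subsection{Two couplings that leave no threshold}
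Both examples are deterministic and planar. The constants $a,\eps,\theta>0$ are arbitrary, and the matrices satisfy $0\le A(t)\le aI$ and $0\le G(t)\le\eps I$.

\begin{exa}[Coupled initial path]\label{hist}
Let $m\ne0$, and couple the initial path to the adjoint process in the manner of \cite{Wu}:
\[
\begin{cases}
\dot x=-Ay,\qquad\dot y=-Gx(\cdot-\theta),\qquad x(0)=0,\qquad y(T)=0,\\
x(t)=-m\,\E y(t+\theta),\qquad t\in[-\theta,0).
\end{cases}
\]
For every large $T$ there are $A,G$ for which this system has a nonzero solution.

The vectors $y^0=(1,1)$ and $y^1=(e^{m\eps\theta/2},1)$ are linearly independent. Choose $w$ with $\langle w,y^0\rangle<0<\langle w,y^1\rangle$, and shrink it until $|w|^2\le-a\langle w,y^0\rangle$. Start from $y(0)=y^0$. On $[0,\theta/2]$ take $G=0$ and, by Lemma \ref{mat}, $-Ay^0=w$. Afterwards take $A=0$, so that $x=\theta w/2$ from time $\theta/2$ on.

On $(\theta/2,\theta)$ take $G=\operatorname{diag}(\eps,0)$. There $\dot y=mGy$, and hence $y(\theta)=y^1$. On $[\theta,2\theta]$ take $G=0$. On $(2\theta,T]$ choose $G$ with $G(\theta w/2)=y^1/(T-2\theta)$. Lemma \ref{mat} allows this once
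\[
T-2\theta\ge\frac{2|y^1|^2}{\eps\theta\langle w,y^1\rangle}.
\]
Then $y(T)=0$.
\end{exa}

\begin{exa}[Undominated drift]\label{drift}
Let $F=\left(\begin{smallmatrix}0&-\varpi\\\varpi&0\end{smallmatrix}\right)$ with $0<\varpi\theta<\pi$, and consider
\[
\dot x=Fx-Ay,\qquad\dot y=-F^\top y-Gx(\cdot-\theta),\qquad x|_{[-\theta,0]}=0,\qquad y(T)=0 .
\]
The undelayed part satisfies $\langle\hat f,\hat x\rangle+\langle\hat b,\hat y\rangle=-|A^{1/2}\hat y|^2$. This dominates the dependence of $b$ on $y$, as required in \cite{Yu,Wu}, but not its dependence on $x$. Again there are $A,G$ with a nonzero solution for every large $T$.

Write $x=e^{tF}\tilde x$ and $y=e^{tF}\tilde y$. Conjugation by the rotation $e^{tF}$ preserves the bounds on the matrices, and the system becomes
\[
\dot{\tilde x}=-\tilde A\tilde y,\qquad \dot{\tilde y}=-\tilde Ge^{-\theta F}\tilde x(\cdot-\theta).
\]
Fix $y^0\ne0$. Since $y^0$ and $e^{\theta F}y^0$ are linearly independent, there is $w$ with $|w|^2\le-a\langle w,y^0\rangle$ and $\langle e^{-\theta F}w,y^0\rangle>0$. Start from $\tilde y(0)=y^0$. Take $-\tilde Ay^0=w$ on $[0,\theta]$ and $\tilde G(\theta e^{-\theta F}w)=y^0/(T-2\theta)$ on $(2\theta,T]$. Let both matrices vanish elsewhere. For large $T$ this is possible by Lemma \ref{mat}, and it gives $\tilde y(T)=0$.
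\end{exa}

\section{Application to linear-quadratic games with input constraints}
We return to Problem (LQG-IC). Given $p\in L^2_\F$, let $y(t)=\E_t\int_t^Tp$, with martingale integrand $z$. By It\^o's formula,
\[
(p,x)=\langle y(0),x_0\rangle+(u,y)+(v+\iota,z).
\]
So \eqref{cost} can be minimized pointwise, and the unique best response is
\begin{equation}\label{br}
u(t)=\Pi_{\mathbb U(t)}(-ay(t)),\qquad v(t)=\Pi_{\mathbb V(t)}(-cz(t)).
\end{equation}
For a constant price impact we need the number
\[
K_*:=\Big(\max_{s>0}\frac{-\cos s}{s^2}\Big)^{-1}\approx7.79 .
\]
The maximum is attained at the root of $s\tan s=-2$ in $(\pi/2,\pi)$.

\begin{lem}\label{refl}
Let $T>\theta$. There is $\lambda\in(0,1)$ such that
\[
\int_0^T\langle m(t-\theta),m(t)\rangle\dif t\ge-\lambda\frac{\theta^2}{K_*}\int_0^T|\dot m|^2\dif t
\]
for every $m\in H^1(-\theta,T;\R^n)$ that vanishes on $[-\theta,0]$ and is constant on $[T-\theta,T]$.
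\end{lem}
\begin{proof}
Extend $m$ by zero to the left, and then to all of $\R$ by $m(2T-\theta-t)=m(t)$. The extension has compact support and belongs to $H^1(\R)$. The function $t\mapsto\langle m(t-\theta),m(t)\rangle$ is symmetric about $T$. With $\mathcal Fm$ the Fourier transform of $m$, Plancherel's theorem gives
\[
2\int_0^T\Big(\frac{\theta^2}{K_*}|\dot m|^2+\langle m(\cdot-\theta),m\rangle\Big)\dif t
=\frac1{2\pi}\int_\R\Big(\frac{\xi^2\theta^2}{K_*}+\cos\xi\theta\Big)|\mathcal Fm(\xi)|^2\dif\xi .
\]
The weight is nonnegative and has finitely many zeros. So the right side is positive unless $m=0$. The form $\dot m\mapsto\int_0^T\langle m(\cdot-\theta),m\rangle\dif t$ is weakly continuous on the unit ball of $L^2(0,T-\theta;\R^n)$. It therefore attains its minimum there, and this minimum exceeds $-\theta^2/K_*$.
\end{proof}

\begin{thm}\label{game}
Consider Problem (LQG-IC) under Assumption 2.
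\begin{itemize}
\item[(1)] If $\eps a\theta^2\le4$ and $cJ(\eps a\theta^2/4)\le a\theta$, there is a unique equilibrium for every $T$. Otherwise, for $n\ge3$ and every large $T$, there are data with at least two equilibria.
\item[(2)] Let $G=\eps I$ and $\mathbb V=\{0\}$. If $\eps a\theta^2\le K_*$, there is a unique equilibrium for every $T$. Otherwise, for $n\ge2$ and every large $T$, there are deterministic data with at least two equilibria.
\end{itemize}
In both counterexamples, $x_0=0$, $\iota=0$, and each $\mathbb U(t)$ is a line segment, possibly reduced to a point.
\end{thm}
\begin{proof}
\textbf{Step 1: part (1).}
By \eqref{br}, equilibria correspond to solutions of System $(\pi)$ with
\[
b=\Pi_{\mathbb U(t)}(-ay),\qquad\sigma=\Pi_{\mathbb V(t)}(-cz)+\iota,\qquad g(t,X)=G(t)\E^0_tX,
\]
$f=h=\Phi=0$ and $\Psi=\kappa=x_0$. Every projection satisfies
\[
|\Pi(w)-\Pi(\bar w)|^2\le\langle\Pi(w)-\Pi(\bar w),w-\bar w\rangle,
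\]
which gives \eqref{DM}. Since $G(t)$ is $\mathscr F^0_t$-measurable,
\[
\E|G\E^0_tX|^2\le\eps\,\E\langle G\E^0_tX,\E^0_tX\rangle=\eps\,\E\langle G\E^0_tX,X\rangle .
\]
So Theorem \ref{wp} applies with $\eps'=0$.

For the converse, take $G,u,x,y,z$ from Steps 1--3 of the proof of Theorem \ref{sharp}. Let $\mathbb U(t)$ be the segment from $0$ to $u(t)$, and let $\mathbb V=\{v:Pv=v\}$. Inequality \eqref{uy} says that $\Pi_{\mathbb U(t)}(-ay(t))=u(t)$. As $x$ is $\F^0$-adapted, $(u,-cPz)$ is a nonzero equilibrium. The pair $(0,0)$ is another.

\medskip\noindent\textbf{Step 2: existence and uniqueness in part (2).}
If $T\le\theta$, the price does not depend on the control, and \eqref{br} gives the result. Let $T>\theta$. The price depends only on the restriction of $u$ to $[0,T-\theta]$. It suffices to find this restriction, because \eqref{br} then determines the rest.

For $u\in L^2_\F(0,T-\theta)$ put
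\[
m(t)=\int_0^{t^+\wedge(T-\theta)}\E^0_s[u(s)]\dif s,\qquad
\mathcal Lu(t)=\eps\,\E_t\int_t^Tm(s-\theta)\dif s .
\]
Since $\E^0_tu(s)=\E^0_su(s)$ for $s\le t$, we have $y=\mathcal Lu+y^\circ$ with $y^\circ$ independent of $u$. Let $\mathscr U\subset L^2_\F(0,T-\theta)$ be the set of admissible controls, which is nonempty, closed and convex. With inner products taken over $[0,T-\theta]$, condition \eqref{br} becomes
\[
u\in\mathscr U,\qquad(a^{-1}u+\mathcal Lu+y^\circ,u'-u)\ge0\quad\text{for all }u'\in\mathscr U .
\]
Fubini's theorem and conditioning on $\mathscr F^0_t$ give the equality below. Lemma \ref{refl} and Jensen's inequality give the inequalities:
\[
(\mathcal Lu,u)=\eps\,\E\int_0^T\langle m(t-\theta),m(t)\rangle\dif t\ge-\lambda\frac{\eps\theta^2}{K_*}\|u\|^2\ge-\frac\lambda a\|u\|^2 .
\]
So the bounded bilinear form of $a^{-1}I+\mathcal L$ is coercive. By Stampacchia's theorem \cite[Theorem 5.6]{Bre}, a variational inequality with such a form over a nonempty closed convex set has exactly one solution.

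\medskip\noindent\textbf{Step 3: nonuniqueness in part (2).}
Let $\eps a\theta^2>K_*$. It suffices to treat $n=2$. For a real $Y\in C_c^\infty(\R)$ put
\[
X(t)=-\dot Y(t+\theta)/\eps,\qquad U=\dot X,\qquad s=-UY-U^2/a .
\]
Integration by parts and Plancherel's theorem give
\[
\Delta:=\int_\R s\,\dif t=-\frac1{2\pi\eps^2}\int_\R\xi^2\Big(\frac{\xi^2}a+\eps\cos\xi\theta\Big)|\mathcal FY(\xi)|^2\dif\xi .
\]
The bracket is negative on a nonempty symmetric open set. Since $C_c^\infty(\R)$ is dense in $H^2(\R)$, we can choose $Y$ with $\Delta>0$. After a translation, $X$ and $Y$ are supported in an interval $(0,T_1)$.

With $\delta=\Delta/(2T_1)$ and $M\ge1$, set $(u_2,x_2,y_2)=(U,X,Y)$ and
\[
u_1=\frac{s-\delta}M\one_{[0,T_1]},\qquad x_1(t)=\int_0^{t^+}u_1,\qquad y_1(t)=M-\eps\int_0^tx_1(r-\theta)\dif r .
\]
Then $\dot x=u$ and $\dot y=-\eps x(\cdot-\theta)$. On $[0,T_1]$ we have $y_1=M+O(M^{-1})$, so
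\[
-\langle u,y\rangle-|u|^2/a=\delta+O(M^{-2})>0
\]
for large $M$. After $T_1$ we have $u=0$ and $x_1=\Delta/(2M)$. For $T\ge T_1+\theta$ it follows that
\[
y_1(T)=M-\frac{\eps\Delta T/2+C_0}M,
\]
with $C_0$ independent of $M$ and $T$. For large $T$ choose $M^2=\eps\Delta T/2+C_0$, so that $y(T)=0$. Let $\mathbb U(t)$ be the segment from $0$ to $u(t)$. As in Step 1, both $u$ and $0$ are equilibria.
\end{proof}

\begin{rem}
The nonuniqueness in part (2) is caused by the constraint. If $\mathbb U=\R^n$, there is at most one equilibrium for all $\eps,a,\theta,T$.

To see this, let $u$ be the difference of two equilibria. It is $\F^0$-adapted, and $m(t)=\int_0^{t^+}u$ satisfies $\dot m(t)=-a\eps\E_t\int_t^Tm(s-\theta)\dif s$. Decompose $u$ as in Lemma \ref{inc}. Each coordinate $\mathsf m$ of the mean of $m$ (with $r=0$), or of its martingale kernel at time $r$, solves
\[
\ddot{\mathsf m}=a\eps\,\mathsf m(\cdot-\theta)\ \text{ on }(r,T),\qquad \mathsf m=0\ \text{ on }(-\infty,r],\qquad\dot{\mathsf m}(T)=0 .
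\]
If $\dot{\mathsf m}(r+)>0$, the method of steps shows that $\dot{\mathsf m}$ is nondecreasing, which contradicts $\dot{\mathsf m}(T)=0$. The case $\dot{\mathsf m}(r+)<0$ is symmetric. Hence $\mathsf m=0$.
\end{rem}

\section{Appendix}
Here norms and inner products of functions are those of $L^2(\R_+)$, the operator $\mathcal D$ is given by \eqref{D}, and $\rho=\eps a\theta^2/4$.

\subsection{The norm of the increment operator}
\begin{lem}\label{norm}
We have $\|\mathcal D\|\le1$ if and only if $\rho\le1$ and $cJ(\rho)\le a\theta$.
\end{lem}
\begin{proof}
Young's inequality gives $\|S\|\le\theta$, and indicators of long intervals show that $\|S\|=\theta$. We have
\[
\mathcal D\mathcal D^*=\mathcal T+\phi\otimes\phi,\qquad\mathcal T=\frac{\eps a}4SS^*,\qquad\phi=\frac{\sqrt{\eps c}}2\one_\theta .
\]
Since $\|\mathcal T\|=\rho$, the condition $\rho\le1$ is necessary, and we assume it from now on. As $\mathcal T\ge0$, the bound $\|\mathcal D\|\le1$ holds if and only if $\phi\otimes\phi\le I-\alpha\mathcal T$ for all $\alpha\in(0,1)$. The latter inequality is equivalent to $\langle\phi,(I-\alpha\mathcal T)^{-1}\phi\rangle\le1$. By monotone convergence,
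\begin{equation}\label{series}
\|\mathcal D\|\le1\iff\sum_{m\ge0}\langle\phi,\mathcal T^m\phi\rangle\le1 .
\end{equation}

Let $\Lambda(s)=(\theta-|s|)^+$. Then $S^*\one_\theta=\Lambda$ on $\R_+$, and $S^*S$ has kernel $\Lambda(s-s')$. So for $m\ge1$, with $s_0=s_{m+1}=0$,
\[
\langle\one_\theta,(SS^*)^m\one_\theta\rangle=\int_{\R_+^m}\prod_{i=0}^m\Lambda(s_{i+1}-s_i)\,\dif s_1\cdots\dif s_m .
\]
Up to a null set, $\R^m$ splits into $m+1$ regions according to which of $s_0,\dots,s_m$ is smallest. One of these regions is $\R^m_+$. The map
\[
(s_1,\dots,s_m)\mapsto(s_2-s_1,\dots,s_m-s_1,-s_1)
\]
permutes the regions cyclically, and it preserves both the integrand and Lebesgue measure. The integral over $\R^m$ is the convolution power $\Lambda^{*(m+1)}(0)$. By Fourier inversion,
\[
\langle\one_\theta,(SS^*)^m\one_\theta\rangle=\frac{\Lambda^{*(m+1)}(0)}{m+1}
=\frac{\theta^{2m+1}}{\pi(m+1)}\int_\R\Big(\frac{\sin s}s\Big)^{2m+2}\dif s .
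\]
This formula also holds for $m=0$. The series in \eqref{series} therefore equals
\[
\frac c{\pi a\theta}\int_\R\sum_{m\ge0}\frac1{m+1}\Big(\rho\,\frac{\sin^2s}{s^2}\Big)^{m+1}\dif s=\frac{c\,J(\rho)}{a\theta}.\qedhere
\]
\end{proof}

\subsection{Strict inequality on a finite horizon}
\begin{lem}\label{strict}
If $\|\mathcal D\|\le1$, then $\|\one_{[0,T]}\mathcal D\|<1$ for every $T<\infty$.
\end{lem}
\begin{proof}
The operator $\one_{[0,T]}\mathcal D$ is Hilbert--Schmidt. Suppose that its norm is $1$. Then $\eps>0$, and there is a unit vector $q$, supported in $[0,T]$, with $\|\mathcal D^*q\|=1$. Since $\mathcal D\mathcal D^*\le I$, it follows that $\mathcal D\mathcal D^*q=q$ on all of $\R_+$.

Let $t_0>0$ be the right end of the essential support of $q$. The function $w(t)=S^*q(t)=\int_t^{t+\theta}q$ vanishes for $t\ge t_0$. For $t>\max\{t_0,\theta\}$, the equation $\mathcal D\mathcal D^*q=q$ reads $\int_{t-\theta}^tw=0$. Differentiating gives $w(t-\theta)=w(t)=0$. So $w$ vanishes on $((t_0-\theta)^+,\infty)$. On this half-line $w(t)=\int_t^\infty q$, so $q$ vanishes there too. This contradicts the definition of $t_0$.
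\end{proof}

\end{document}
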